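# Multi-View Spectral Clustering with a Fixed Number of Neighbors: A Phase Transition in the Canonical Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what spectral clustering computes when it adds the unweighted $k$-nearest neighbor Laplacians of $l$ views, with $k$ fixed as the sample grows and $k(l-1)\ge2$. The examples are i.i.d. and each view has a density. The views may be dependent, provided that their joint density is at most a constant times the product of the marginals. For two views, or any number of views of equal dimension, we prove that the $j$th smallest eigenvalue converges to $\Lambda(\rho_j)$. Here $\rho_j$ is the $j$th nonlinear canonical correlation of the views, and $\Lambda$ does not depend on the data distribution. There is a sharp threshold $\rho_c\le3/\sqrt k$: canonical variates above it appear in the low eigenvectors, and those below it do not. For mixtures with conditionally independent views of any dimensions, we also bound the embedding error by a constant times the average Bayes error of the views. The main tool is an entropy inequality that excludes all other low eigenvalues.

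## 1 Introduction

Large image collections are described by several kinds of features, and at this scale each view is stored as a sparse nearest neighbor graph. Collins, Liu, Xu, Mukherjee and Singh [12] cluster such data using the low eigenvectors of the sum of the view-wise Laplacians. Their TinyImages graph has about four edges per image. They ask how much the plain sum loses against methods that enforce agreement between views, such as co-regularization [17], and their experiments find it competitive.

It is not clear why this should work. With a fixed number of neighbors, each graph has a linear number of connected components, so its own bottom eigenvectors may live on a few examples. Neighborhood averages also remain noisy however large the sample is, which rules out arguments based on kernel smoothing.

Our **goal** is to answer three questions in this regime: **a)** What are the low eigenvalues of the sum? **b)** Which functions of the data do its eigenvectors estimate? **c)** When does the estimation fail? The **contribution** is a limit theorem that answers all three for unweighted graphs and a bounded density ratio, with two views or views of equal dimension. The plain sum already enforces agreement: above a sharp threshold, it performs nonlinear canonical correlation analysis (CCA).

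**Related Work.** Nonlinear CCA underlies the ACE algorithm [10], and CCA is used explicitly for clustering in [4,11]. Michaeli, Wang and Livescu [18] estimate it from products of kernel matrices and note the resemblance to multi-view spectral methods. Diffusion limits of combined kernels appear in [14,20]. These kernel methods rest on local averaging. On the probabilistic side, outlying eigenvalues have been controlled for random regular graphs and lifts [6,15], block models [7,23], and a random permutation times a fixed sparse matrix [8]. The bulk spectrum of independently relabeled matrices is described in [1]. Our graphs are irregular, contain many short cycles, and depend on one another. To our knowledge, the limits of their low eigenvalues were not known. The transition is of the type found in [3], and our lower bound on its location is the Kesten–Stigum value (see [7]) for a tree of cliques.

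The proof borrows several ideas. Treating large and small coordinates separately goes back to [16]. Entropy inequalities for processes on random graphs come from [2,9], and Step 4 of Lemma 6 is a quadratic analogue of the monotonicity in [9]. Conditioning on neighborhood types is used in [5]. The determinant formula in Lemma 5 is an asymptotic relative of the Ihara-type identity in [22].

## 2 Multi-View Nearest Neighbor Model

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, where $X_i=(X_i^1,\dots,X_i^l)$ and $X_i^u\in\mathbb R^{d_u}$ has law $\mu_u$. The graph $G_u$ joins two examples if either is among the $k$ nearest neighbors of the other in view $u$. Let $L_u$ be its unnormalized Laplacian. The model of [12] is
$$\min_{V\in\mathbb R^{n\times p}}\operatorname{tr}(V^TLV)\quad\text{s.t.}\quad V^TV=I,\qquad L=\sum_uL_u.\tag{1}$$
We assume throughout:

**(A)** Each $\mu_u$ has a Lebesgue density, $P$ has a bounded density $f$ with respect to $Q=\mu_1\otimes\dots\otimes\mu_l$, and $k(l-1)\ge2$.

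Only $n$ grows. Limits of random variables are in probability, "w.h.p." means with probability tending to one, and $c,C$ denote positive constants independent of $n$. The eigenvalues of $L$ are $\lambda_1\le\lambda_2\le\cdots$. Put
$$q=\sqrt{k(l-1)},\qquad\lambda_*=(q-1)^2.$$

By [13, Lemma 11.1 and Corollary 11.1], there is a constant $\gamma$, depending only on the dimensions, such that each point is among the $k$ nearest neighbors of at most $\gamma k$ others, and
$$\mu_u\{x:\mu_u(B(x,|x-y|))\le t\}\le\gamma t\quad\text{for all }y,t.\tag{2}$$
In particular, the degrees of $G_u$ lie between $k$ and $(1+\gamma)k$.

**Canonical Correlations.** Let $E_u$ be conditional expectation given view $u$, acting on $L^2(P)$. On $\bigoplus_uL^2(\mu_u)$ define
$$(\mathcal T\psi)_u=\frac1{l-1}\sum_{v\ne u}E_u\psi_v.$$
This operator is self-adjoint, and it is compact because $f$ is bounded. Its positive eigenvalues $1=\rho_1\ge\rho_2\ge\cdots$, padded with zeros if there are finitely many, are the *canonical correlations*. For $l=2$, $\rho_2$ is the maximal correlation of the two views.

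For $\rho_j>0$, take orthonormal eigenfunctions $\psi^j$ and define the *canonical variates*
$$\varphi_j=\frac{\sum_u\psi^j_u}{\sqrt{1+(l-1)\rho_j}},\qquad v_j=n^{-1/2}\big(\varphi_j(X_i)\big)_{i\le n}.$$
The map $J\psi=\sum_u\psi_u$ satisfies $J^*J=I+(l-1)\mathcal T$ and $JJ^*=\sum_uE_u$. So the $\varphi_j$ are orthonormal eigenfunctions of $\sum_uE_u$ with eigenvalues $1+(l-1)\rho_j$, and they account for all of its spectrum above $1$.

**The Limit Graph.** A *block* of view $u$ is the $k$-nearest neighbor graph of a unit Poisson process in $\mathbb R^{d_u}$ with a point added at the origin. Start from a root $o$ and attach one block of each view to it, at the block's origin. At every new vertex attach one block of each of the other $l-1$ views, and continue, with all blocks independent. Call the resulting graph $\mathbb G$ and its Laplacian $\mathbb L$.

A vertex $z$ is reached from $o$ through $|z|$ blocks, whose views $u_1(z),\dots,u_{|z|}(z)$ are *alternating*, meaning that consecutive views differ. Let $Z_t$ be the random walk from $o$ with generator $-\mathbb L$. Set $\Lambda(0)=\lambda_*$ and
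$$\Lambda(\rho)=\min\Big\{\lambda_*,\ -\lim_{t\to\infty}\frac1t\log\mathbb E\,\rho^{|Z_t|}\Big\},\qquad0<\rho\le1.\tag{3}$$
The expectation is over both the graph and the walk, and we show below that the limit exists. The function $\Lambda$ depends only on $k$, $l$ and the dimensions.

## 3 Convergence of the Low Spectrum

**Theorem 1.** *Assume (A), and that $l=2$ or $d_1=\dots=d_l$.*

***i)*** *For every fixed $j$, $\lambda_j\to\Lambda(\rho_j)$.*

***ii)*** *$\Lambda$ is continuous. There is $\rho_c\in[1/q,1)$, with $\rho_c\le3/\sqrt k$, such that $\Lambda=\lambda_*$ on $[0,\rho_c]$ and $\Lambda$ decreases strictly to $0$ on $[\rho_c,1]$. For $\rho\ge1/q$,*
$$(q^2-1/\rho)(1-\rho)\le\Lambda(\rho)\le(1+k^{-1/2})\,q^2(1-\rho).$$

***iii)*** *There is a function $\alpha:(\rho_c,1]\to(0,1]$, depending only on $k$, $l$ and the dimensions, with $\alpha(\rho)\ge1-3/(\rho\sqrt k)$, such that any minimizer $V$ of (1) satisfies*
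$$|V^Tv_j|^2\to\begin{cases}\alpha(\rho_j)&\text{if }\rho_j>\max(\rho_c,\rho_{p+1}),\\0&\text{if }0<\rho_j<\max(\rho_c,\rho_p).\end{cases}$$

Local convergence to $\mathbb G$ produces the eigenvalues $\Lambda(\rho_j)$, but it cannot exclude $o(n)$ others. The next theorem does so, and needs no condition on the dimensions. Write $\lambda(r)=(q^2-1/r)(1-r)$, so that $\lambda(1/q)=\lambda_*$.

**Theorem 2.** *Assume (A). Fix $r\in[1/q,1]$, an index $N$ with $\rho_N>0$ and $\rho_{N+1}\le r$, and $\varepsilon>0$. Then w.h.p.*
$$L\succeq(\lambda(r)-\varepsilon)I+(q^2-1/r)\sum_{j\le N}(r-\rho_j)\,v_jv_j^T.$$

We deduce Theorem 1 here and prove Theorem 2 in Section 4.

### 3.1 Local Limits

**Cell Approximation.** Partition each $\mathbb R^{d_u}$ into *cells*, namely finitely many dyadic cubes and the remainder. Use a nested sequence of such partitions that generates the Borel sets, and discard null cells. Let $f'$ be the $Q$-average of $f$ on each product of cells, and let $P'=f'Q$. Then $P'$ has the same marginals and product cell masses as $P$, and $f'\to f$ in $L^1(Q)$ along the sequence.

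Couple samples from $P$ and $P'$ so that corresponding examples share a product cell and differ with probability at most $\|f-f'\|_1$. The neighbor list of an unchanged example can change only if it contains a changed example in one of the two samples. So for any $\zeta>0$ and fine enough cells, the two families of graphs w.h.p. differ in at most $\zeta n$ edges.

Under $P'$, given the cells of all examples, the graphs $G_u$ are independent. The law of $G_u$ is invariant under permutations that preserve the view-$u$ cells. Since neighbor distances tend to zero and cell boundaries are null, only $o(n)$ edges of $G_u$ join different view-$u$ cells.

**Lemma 1.** *For each $R$, the empirical law of the radius-$R$ balls in the multigraph $\bigcup_uG_u$ converges to the law of the ball around $o$ in $\mathbb G$. For $\varphi,\varphi'\in L^2(P)$ and every polynomial $F$,*
$$\frac1n\sum_{i,i'}\varphi(X_i)F(L)_{ii'}\varphi'(X_{i'})\to\mathbb E\sum_zF(\mathbb L)_{oz}\,\big\langle\varphi,E_{u_1(z)}\cdots E_{u_{|z|}(z)}\varphi'\big\rangle.$$

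*Proof.* For i.i.d. points with a density, the empirical law of the radius-$R$ balls of the nearest neighbor graph converges to that of the origin in a block. This is [19, Theorem 2.1] applied to the indicator of a ball type, which is bounded, scale invariant and stabilizing. We apply it within each cell.

Suppose first that $P=P'$ and that $\varphi,\varphi'$ are constant on product cells. Realize the graphs by independent uniform relabelings within the cells of each view, and explore the balls around two uniform examples. This draws boundedly many items without replacement from pools of linear size, so the draws are asymptotically independent. Each new view contributes a ball of a block. Its other vertices share the current view-$u$ cell, and their remaining cells are drawn from the conditional law given that cell. This gives the stated means, and the use of two roots shows that the variances vanish.

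For general $f$, use the coupling. The right side is a finite combination of integrals of products of copies of $f$, so it is continuous under bounded $L^1(Q)$ convergence. Finally, $\|F(L)\|\le C$, so we may approximate $\varphi,\varphi'$ in $L^2(P)$. ∎

**Lemma 2.** *For fixed $j$ and $\varepsilon>0$, w.h.p. $\lambda_j\le\lambda_*+\varepsilon$.*

*Proof.* With positive probability, the component of the origin in a block is a $(k+1)$-clique. It suffices that $k$ further points lie in $B(0,1)$, no others lie in $B(0,4)$, and every location of norm $4.5$ has $k+1$ points within distance $1/2$.

By Lemma 1, a linear number of examples therefore have a tree of such cliques as their neighborhood to depth $R+1$. Around one of them, put $x(z)=q^{-|z|}$ for $|z|\le R$ and $x=0$ elsewhere. Levels $1,\dots,R$ have equal squared mass. On levels $1,\dots,R-1$,
$$Lx=\big(lk-(k-1)-q-k(l-1)/q\big)x=\lambda_*x.$$
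The Rayleigh quotient is thus $\lambda_*+O(1/R)$. Take $j$ such vectors with distant supports. ∎

**Lemma 3.** *Suppose $l=2$ or $d_1=\dots=d_l$. Put $\chi_\rho(0)=1$ and $\chi_\rho(t)=\rho^{t-1}(1+(l-1)\rho)/l$ for $t\ge1$. For each $\rho\in(0,1]$ there is a compactly supported probability measure $\nu_\rho$ on $[0,\infty)$ with moments $\mathbb E\sum_z(\mathbb L^m)_{oz}\chi_\rho(|z|)$. For continuous $F$ and $\rho_i,\rho_j>0$,*
$$\langle v_i,F(L)v_j\rangle\to\delta_{ij}\int F\,d\nu_{\rho_j}.$$

*Proof.* If the dimensions are equal, we can build $\mathbb G$ first and then assign the available views to the new blocks at each vertex uniformly at random. The view sequence of $z$ is then uniform among alternating sequences of length $t=|z|$. The average of $E_{u_1}\cdots E_{u_t}$ over these is $J\mathcal T^{t-1}J^*/l$, which multiplies $\varphi_j$ by $\chi_{\rho_j}(t)$.

If $l=2$, then $E_{u_1}\cdots E_{u_t}\varphi_j=\rho_j^{t-1}E_{u_1}\varphi_j$. The function $(\psi^i_1,-\psi^i_2)$ has eigenvalue $-\rho_i$, so it is orthogonal to $\psi^j$. Hence $\langle\psi_u^i,\psi_u^j\rangle=\delta_{ij}/2$ and $\langle\varphi_i,E_u\varphi_j\rangle=\delta_{ij}(1+\rho_j)/2$.

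In both cases Lemma 1 gives the stated moments, and $\|L\|\le C$ extends the convergence to continuous $F$. Every $\rho\in(0,1]$ occurs in some model satisfying (A). To see this, take views uniform on $[-1,1]^{d_u}$, and let the signs of their first coordinates be independent noisy copies of one fair sign, each with correlation $\sqrt\rho$ to it. ∎

### 3.2 Proof of Theorem 1

Apply Theorem 2 to $F(L)v_j$ in a model with $\rho_j=\rho$, taking $N\ge j$. By Lemma 3,
$$\int(\lambda-\lambda(r))F(\lambda)^2\,d\nu_\rho\ \ge\ (q^2-1/r)(r-\rho)\Big(\int F\,d\nu_\rho\Big)^2\tag{4}$$
for continuous $F$, and hence for all $F\in L^2(\nu_\rho)$. This has three consequences.

- Taking $r=\max(\rho,1/q)$ shows that $\nu_\rho$ is supported in $[\lambda(r),\infty)$.
- Taking $r=1/q$ shows that a mean-zero $F$ supported in $[0,\lambda_*]$ vanishes. So the restriction of $\nu_\rho$ to $[0,\lambda_*]$ is zero or a single atom.
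- Taking $r=1/q$ and $F=1_{\{\lambda_*\}}$ shows that $\nu_\rho([0,\lambda_*])=0$ when $\rho<1/q$.

*Part ii).* We have $\int e^{-t\lambda}d\nu_\rho=\mathbb E\chi_\rho(|Z_t|)$ and $\rho^s\le\chi_\rho(s)\le\rho^{s-1}$. So the limit in (3) exists, and $\Lambda(\rho)=\min\{\lambda_*,\min\operatorname{supp}\nu_\rho\}$. The first consequence gives the lower bound in ii), and also $\Lambda=\lambda_*$ on $[0,1/q]$.

For the upper bound, count the points of a block that select the origin as a neighbor without being selected by it. Let $\xi$ have the Gamma$(k,1)$ law. By the Mecke formula, the expected count is at most
$$\int_0^\infty\min\{\mathbb P(\xi>s),\mathbb P(\xi\le s)\}\,ds\le\mathbb E|\xi-k|\le\sqrt k.$$
Thus $\mathbb E\deg(o)\le l(k+\sqrt k)$, and
$$\Lambda(\rho)\le\int\lambda\,d\nu_\rho=(1-\chi_\rho(1))\,\mathbb E\deg(o)\le(1+k^{-1/2})q^2(1-\rho).\tag{5}$$

By (3) and Hölder's inequality, $\Lambda$ is nonincreasing and is concave in $\log\rho$. Together with the two bounds, this gives continuity, a threshold $\rho_c\in[1/q,1)$, and strict decrease beyond it. At $\rho_c$, (5) gives $1-2/q\le1-\rho_c+k^{-1/2}$, so $\rho_c\le3/\sqrt k$.

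*Part i).* Let $U$ have as columns the finitely many $v_j$ with $\rho_j>1/q$. Let $\mathcal I$ be a compact interval below $\lambda_*$ whose endpoints avoid the values $\Lambda(\rho_j)$, and let $\Pi=1_{\mathcal I}(L)$. Theorem 2 with $r=1/q$ gives $|U^Tx|^2\ge c|x|^2$ on the range of $\Pi$, w.h.p. So $U^T\Pi U$ has exactly $\operatorname{rank}\Pi$ nonzero eigenvalues, all at least $c$.

By Lemma 3 this matrix converges to $\operatorname{diag}(\nu_{\rho_j}(\mathcal I))$. Hence w.h.p. $\operatorname{rank}\Pi=\#\{j:\Lambda(\rho_j)\in\mathcal I\}$. Lemma 2 handles the remaining indices.

*Part iii).* For $\rho>\rho_c$, let $\alpha(\rho)$ be the mass of the atom at $\Lambda(\rho)$. The rest of $\nu_\rho$ lies in $(\lambda_*,\infty)$. Dividing (5) by $q^2$ and using ii) gives
$$1-\rho+k^{-1/2}\ge\alpha(1-\rho-2/q)+(1-\alpha)(1-2/q),$$
so $\alpha\ge1-3/(\rho\sqrt k)$.

For $\rho<\rho_c$ we claim that $\nu_\rho([0,\lambda_*])=0$. Only an atom at $\lambda_*$ needs to be excluded. Put $M_t(\rho)=e^{\lambda_*t}\mathbb E\rho^{|Z_t|}$. Then $M_t(\rho_c)\le1$, and $M_t(\rho')\to0$ for $\rho'<\min(\rho,1/q)$ by the third consequence. Hölder's inequality gives $M_t(\rho)\to0$, while $\nu_\rho(\{\lambda_*\})\le M_t(\rho)/\rho$. This proves the claim.

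The span of $V$ contains the spectral subspace of $[0,\lambda_{p+1})$ and lies in that of $[0,\lambda_p]$. Both limits now follow from i) and Lemma 3. ∎

## 4 Excluding Other Low Eigenvalues

Fix $r\in[1/q,1]$ and define
$$\omega=q^2r-1,\qquad\theta=\frac{(l-1)r}{1+(l-1)r},\qquad A_u=\frac\theta\omega(L_u+\omega I),$$
$$H=\sum_uA_u-(l-1)I=\frac\theta\omega\big(L-\lambda(r)I\big).$$
These constants satisfy $\omega/\theta=\omega+k\omega/(1+\omega)$. Every degree is at least $k$, so minimizing over the neighbors' values gives, for each vertex $i$ of $G_u$,
$$\frac\theta\omega\Big(\omega y_i^2+\sum_{j\sim i}\big[(y_i-y_j)^2+\omega y_j^2\big]\Big)\ge y_i^2.\tag{6}$$
Hence $\langle y,A_uy\rangle\ge y_i^2$, that is, $(A_u^{-1})_{ii}\le1$. Also, $A_u$ has nonpositive off-diagonal entries and $A_u\mathbf1=\theta\mathbf1$. So for diagonal $\Omega\succeq0$, the matrix $(A_u+\Omega)^{-1}$ has nonnegative entries and row sums at most $1/\theta$.

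We bound $H$ first on sparse vectors and then on vectors with bounded entries.

### 4.1 Sparse Vectors

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, with probability at least $1-\varepsilon-o(1)$, every $x$ with at most $\delta n$ nonzero entries satisfies $\langle x,Hx\rangle\ge-\varepsilon|x|^2$.*

*Proof.* Put $\varepsilon'=\varepsilon/3$. We first show that, with this probability, no set of $w\le3\delta n$ examples carries forests $F_u\subseteq G_u$ with $m=\lfloor(1+\varepsilon')w\rfloor+1$ edges in total.

Orient each edge $e$ from a point $x$ to a neighbor $y$ that it selects, and put $a_e=\lceil n\mu_u(B(x,|x-y|))\rceil$. The mass of a $k$-nearest neighbor ball is Beta$(k,n-k)$. So for $b=8/\varepsilon'$, Markov's inequality gives $\sum_ea_e^b\le Cn$ with probability at least $1-\varepsilon$. On that event, any $m$ edges have $\sum a_e\le mA$, where $A=C(n/w)^{1/b}$.

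Fix oriented forests on $w$ given examples, and fix values $a_e$. The event that these values occur involves only those examples. Under $Q$ the views are independent, and integrating out leaves using (2) bounds its probability by $\prod_e(\gamma a_e/n)\le(\gamma A/n)^m$. Passing to $P$ costs a factor $\|f\|_\infty^w$.

There are at most $(en/w)^w$ vertex sets, $(elw)^m$ edge sets and $(eA)^m$ choices of values. Since $(1+\varepsilon')w<m\le2w$, the union bound is at most $(C(w/n)^{\varepsilon'/2})^w$. For small $\delta$, its sum over $w\le3\delta n$ is $o(1)$.

Now order the support of $x$ by decreasing $|x_i|$. Call $(i,u)$ *fresh* if $i$ is at $G_u$-distance at least $3$ from all earlier points. Otherwise link $i$ to an earlier point within distance $2$. The links of each view form a forest.

Suppose a prefix of length $s$ has more than $(1+\varepsilon)s$ links. Keep $\lfloor(1+\varepsilon)s\rfloor+1$ of them and replace each by a path of length at most two. The prefix and these paths use $w\le3s$ vertices. Spanning forests of the separate views then have more than $(1+\varepsilon)s+(w-s)\ge(1+\varepsilon')w$ edges in total, which we have excluded.

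So every prefix of length $s$ has at least $(l-1-\varepsilon)s$ fresh pairs. In each view the stars of the fresh points are disjoint. By (6) and summation by parts,
$$\sum_u\langle x,A_ux\rangle\ge\sum_{(i,u)\text{ fresh}}x_i^2\ge(l-1-\varepsilon)|x|^2.\qquad∎$$

### 4.2 An Entropy Bound

The idea of the next lemma is to shift a Gaussian field by $tx$. A direction of negative energy would gain order $t^2n$ in an entropy inequality that is nearly tight, while the shift costs only order $t^4n$.

**Lemma 5.** *Let $\mathcal C$ partition $\{1,\dots,n\}$ into at most $C$ parts. Let $K_1,\dots,K_l$ be independent, finitely valued, random symmetric matrices, each invariant in law under permutations preserving the parts. Suppose that each always has unit diagonal, absolute row sums at most $C$, and $K_u\succeq cI$. Suppose also that there are always weights $w_u(i)\in[c,C]$ with*
$$\sum_{v\ne u}\sum_{j\ne i}K_v(i,j)^2w_v(j)\le(1-c)\,w_u(i)\quad\text{for all }u,i.\tag{7}$$
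*Put $\widehat H=\sum_uK_u^{-1}-(l-1)I$. Then, uniformly over such models,*
$$\mathbb E\max\big\{-\langle x,\widehat Hx\rangle:\ \|x\|_\infty\le1,\ x\text{ sums to zero on each part}\big\}=o(n).$$

*Proof.* Write $\tau=n^{-1}\mathbb E\operatorname{tr}$, $\|Y\|_2^2=\tau(Y^*Y)$ and $B_u=K_u-I$. Let $|Y|$ denote the entrywise absolute value.

*Step 1: Alternating words.* Let $u_1,\dots,u_m$ be alternating. Let $Y_t$ be either $|B_{u_t}|$ or the off-diagonal part of $|B_{u_t}|^2$. We claim that
$$\tau(Y_1\cdots Y_m)=o(1).\tag{8}$$

Expand the trace over closed walks. The first repeated vertex closes a simple cycle of length at least two, and summing over the rest of the walk costs a bounded factor. The second step $(i_1,i_2)$ of this cycle shares no vertex with any other step of the same view.

Realize that view by a uniform relabeling within parts, and condition on everything that determines the cycle's weight except the image of $i_2$. If the part of $i_2$ has at least $\sqrt n$ elements, the second step has expected weight $O(n^{-1/2})$, and the remaining path sums to $O(n)$. Smaller parts offer only $O(\sqrt n)$ choices of $i_2$, each contributing $O(1)$. This proves (8).

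Next, let $W$ be any sum of distinct alternating words of length $m$ in the $B_u$. With $\beta=\sqrt{1-c}$,
$$\limsup_n\|W\|_2\le C\beta^m.\tag{9}$$
To see this, expand $\|W\|_2^2$ over pairs of walks with common endpoints. Identical pairs contribute at most $C(1-c)^m$, by iterating (7). For a distinct pair, sum out the longest common final segment and follow one walk by the reverse of the other. If the two middle steps have the same view $u$, merge them into an off-diagonal entry of $|B_u|^2$. The total is $o(1)$ by (8).

*Step 2: A Gaussian covariance.* For $s\in[0,1]$ put $K_{u,s}=I+sB_u$ and $H_s=\sum_uK_{u,s}^{-1}-(l-1)I$. Let $S_m$ be the sum of all alternating words of length at most $m$ in the $sB_u$, including the empty word. Let $S_m^u$ collect the words that do not begin with $u$. Let $T_m^u$ collect the nonempty words that neither begin nor end with $u$.

Write $\approx$ for equality up to an error with $\limsup_n\|\cdot\|_2\le C\beta^m$. By (9),
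$$S_m\approx K_{u,s}S_m^u,\qquad S_m^u\approx I+T_m^uK_{u,s},\qquad\sum_uS_m^u=(l-1)S_m+I.$$
Hence $H_sS_m\approx I$ and $K_{u,s}^{-1}S_mK_{u,s}^{-1}\approx K_{u,s}^{-1}+T_m^u$. Since $\tau(B_uT_m^u)=o(1)$ by (8),
$$\tau(S_m\,\partial_sH_s)=-\partial_s\sum_u\tau(\log K_{u,s})+O(\beta^m)+o(1).\tag{10}$$

For $\eta\in(0,1)$ let $R=(H_s+\mathrm i\eta)^{-1}$. Then $\|\eta R\|\le1$ and
$$R-S_{m'}=R(I-H_sS_{m'})-\mathrm i\eta RS_{m'}.$$
Letting $n\to\infty$ and then $m'\to\infty$ gives $\limsup_n\|R\|_2\le C$. Splitting $S_{m'}=S_m+(S_{m'}-S_m)$ in the same identity then gives
$$\limsup_n\|R-S_m\|_2\le C\beta^m+\eta C^{m+1}.$$
These bounds are uniform in $s$.

Let $m\to\infty$ slowly as $\eta\to0$, and write $o_\eta$ for a quantity that vanishes when $n\to\infty$ and then $\eta\to0$. We have $\partial_s\tau\log(H_s+\mathrm i\eta)=\tau(R\,\partial_sH_s)$ and $H_0=I$. Integrating (10) gives
$$\tau\log(\widehat H+\mathrm i\eta)=-\sum_u\tau\log K_u+o_\eta.$$

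Put $\Sigma=(\widehat H^2+\eta^2)^{-1/2}$ and $\Theta=\arg(\widehat H+\mathrm i\eta)$, so that $0\preceq\Theta\preceq\pi I$. The imaginary part gives $\tau\Theta=o_\eta$. At $s=1$ we have $\Sigma-R=R(e^{\mathrm i\Theta}-I)$, whose normalized trace norm is at most $\|R\|_2\|\Theta\|_2=o_\eta$. By (8), the diagonal of $S_m-I$ tends to zero in mean absolute value. These facts and the real part give
$$\frac1n\mathbb E\sum_i|\Sigma_{ii}-1|=o_\eta,\qquad\tau\log\Sigma=\sum_u\tau\log K_u+o_\eta.\tag{11}$$
Also $cI\preceq\Sigma\preceq\eta^{-1}I$ and $\operatorname{tr}(\widehat H\Sigma)\le n$.

*Step 3: Entropy.* Let $x$ attain the maximum. By applying one further uniform permutation within parts, we may assume that $(K_1,\dots,K_l,x)$ is jointly invariant. For $t\in(0,1)$ let $Y=\Sigma^{1/2}\xi+tx$, where $\xi$ is independent with the standard Gaussian law $\mathcal N$.

Independence of the $K_u$ gives $I(Y;K_1,\dots,K_l)\ge\sum_uI(Y;K_u)$ for mutual information. In terms of differential entropy,
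$$\sum_u\operatorname{Ent}(Y\mid K_u)\ge(l-1)\operatorname{Ent}(Y)+\operatorname{Ent}(Y\mid K_1,\dots,K_l).$$
The last term is at least $\frac12\mathbb E\log\det(2\pi e\Sigma)$. Each term on the left is at most $\frac12\mathbb E[\log\det(2\pi K_u)+\langle Y,K_u^{-1}Y\rangle]$. Moreover,
$$\sum_u\mathbb E\langle Y,K_u^{-1}Y\rangle\le n+t^2\,\mathbb E\langle x,\widehat Hx\rangle+(l-1)\mathbb E|Y|^2.$$
Combining these with (11) gives
$$-\tfrac{t^2}2\,\mathbb E\langle x,\widehat Hx\rangle\le(l-1)\operatorname{KL}(Y\|\mathcal N)+n\,o_\eta.\tag{12}$$

To bound the divergence, let $Y'_i=\xi'_i+tx_{I_i}$. Here $\xi'$ is standard Gaussian, $I_i$ is uniform in the part of $i$, and these variables are independent. Given $x$, the likelihood ratio of $Y'_i$ to a standard Gaussian has second moment $\mathbb E\exp(t^2x_Ix_{I'})$, with $I,I'$ independent and uniform in that part. The product $x_Ix_{I'}$ has mean zero and lies in $[-1,1]$, so this moment is at most $e^{t^4/2}$. Thus $\operatorname{KL}(Y'\|\mathcal N)\le nt^4/2$.

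Let $\widetilde Y_i=(\Sigma^{1/2}\xi)_i/\sqrt{\Sigma_{ii}}+tx_i$. By (11), $\mathbb E|Y-\widetilde Y|^2=n\,o_\eta$. Condition on the matrices and $x$, and consider a part of size at least $\sqrt n$. The empirical laws of $\widetilde Y$ and $Y'$ on this part have the same expectation. Their integrals of a $1$-Lipschitz function have variance $O(\eta^{-1}n^{-1/2})$, by the Gaussian Poincaré inequality and by independence respectively. Fourth moments are uniformly bounded, so the expected squared Wasserstein distance $W_2^2$ between the two empirical laws tends to zero.

Both vectors are exchangeable within parts. We can therefore couple them by sorting within parts and applying a common uniform permutation. Small parts cost $O(\sqrt n)$, so $W_2(Y,Y')^2=n\,o_\eta$.

The HWI inequality [21, Theorem 9.17] states that
$$\operatorname{KL}(Y\|\mathcal N)\le\operatorname{KL}(Y'\|\mathcal N)+W_2(Y,Y')\sqrt{\operatorname{FI}(Y\|\mathcal N)},$$
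where $\operatorname{FI}$ is relative Fisher information. By convexity, $\operatorname{FI}(Y\|\mathcal N)\le2\mathbb E|Y|^2+2\mathbb E\operatorname{tr}\Sigma^{-1}\le n(C+o_\eta)$. So (12) yields $\limsup_n\mathbb E[-\langle x,\widehat Hx\rangle]/n\le(l-1)t^2$. Let $t\to0$. ∎

### 4.3 Bounded Vectors

**Lemma 6.** *Suppose $f$ is constant on product cells. Let $\Pi^0$ average a vector over product cells, and let $\Pi_u^0$ average it over view-$u$ cells. For each $\varepsilon>0$, w.h.p. every $x$ with $\|x\|_\infty\le1$ satisfies*
$$\langle x,Hx\rangle\ge|\Pi^0x|^2-(1-\theta)\sum_u|\Pi_u^0x|^2-\varepsilon n.$$

*Proof. Step 1: A fixed point.* The matrices $A_u^{-1}$ need not satisfy (7), so we first adjust the $A_u$. Fix $\kappa\in(0,1)$. For nonnegative diagonal matrices $\Omega=(\Omega_u)$, put $\Gamma_u=(A_u+\Omega_u)^{-1}$ and
$$s_u(i)=\min_{y:\,y_i=1}\Big\{\langle y,A_uy\rangle+\sum_{j\ne i}\Omega_u(j)y_j^2\Big\}=\frac1{\Gamma_u(i,i)}-\Omega_u(i).$$
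The minimizer is $y_j=\Gamma_u(i,j)/\Gamma_u(i,i)$. By (6), $1\le s_u(i)\le A_u(i,i)$ and
$$\sum_{j\ne i}\Omega_u(j)\frac{\Gamma_u(i,j)^2}{\Gamma_u(i,i)^2}\le s_u(i)-1.\tag{13}$$

Define $\Phi(\Omega)_u(i)=\kappa+\sum_{v\ne u}(s_v(i)-1)$. This map is nondecreasing and concave, with entries in some interval $[\kappa,C_0]$. It is Lipschitz in the sup norm, because the minimizers satisfy $|y|^2\le A_u(i,i)/\theta$.

Its iterates from $0$ increase to a fixed point $\Omega^*$. If $\Omega\ge(1-a)\Omega^*$ with $a\in[0,1]$, concavity gives $\Phi(\Omega)\ge(1-a(1-\kappa/C_0))\Omega^*$. So convergence is geometric, uniformly over the graphs.

Given $\delta>0$, run the iteration with each $s_u$ rounded down to a sufficiently fine fixed grid containing $1$. After a bounded number of steps we obtain $\Omega$ with entries in $[\kappa,C_0]$ and $\|\Phi(\Omega)-\Omega\|_\infty\le\delta$. One more step gives the rounded values $\hat s_u$ at this $\Omega$. Let $j_0$ be the total number of steps, and let $D$ be diagonal with $D(i)=1+\kappa+\sum_v(\hat s_v(i)-1)$. Then
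$$\frac1{\Gamma_u(i,i)}=D(i)+O(\delta),\qquad\sum_u\Omega_u=\kappa I+(l-1)(D-I)+O(\delta).$$

Let $K_u(i,j)=\Gamma_u(i,j)/\sqrt{\Gamma_u(i,i)\Gamma_u(j,j)}$, and form $\widehat H$ from these matrices. In operator norm,
$$D^{1/2}\widehat HD^{1/2}=H+\kappa I+O(\delta).\tag{14}$$
Take $w_u(i)=\Omega_u(i)/D(i)$. By (13), the left side of (7) is at most $(\Omega_u(i)-\kappa+O(\delta))/D(i)$. So (7) holds once $\delta$ is small compared with $\kappa$.

*Step 2: Revealing information in rounds.* In round $0$, each view announces the cell of every example. In round $j\ge1$, view $u$ announces two things about each example $i$:

- the rounded value $s_u(i)$ in the $j$th step of the iteration;
- the number of $G_u$-neighbors of $i$ having each possible history of earlier announcements.

Let $\mathcal C^j$ partition the examples by their history through round $j$. Let $\mathcal C_u^j$ partition them by their history before round $j$ together with view $u$'s announcement in round $j$. For fixed $j$, these partitions have boundedly many parts. Write $\Pi^j$ and $\Pi_u^j$ for their averaging projections. We use the following fact.

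$(*)$ *Given all announcements through round $j$, the graphs are independent, and the law of $G_u$ is invariant under permutations preserving the parts of $\mathcal C_u^j$.*

For $j=0$ this was noted in Section 3.1. For later $j$, the conditioning is an intersection of one event for each graph, namely that $G_u$ produces its recorded announcements from the recorded earlier ones. Each such event has the stated invariance.

*Step 3: Vectors orthogonal to the announcements.* For $j\ge j_0$, the diagonals $\Omega_u$ and $D$ are known and are constant on the parts of $\mathcal C^j$. By $(*)$, Lemma 5 applies conditionally. Choose $\kappa$ and then $\delta$ small, and apply it to a fixed multiple of $D^{1/2}z$. By (14), w.h.p.
$$\langle z,Hz\rangle\ge-\varepsilon n\quad\text{whenever }\|z\|_\infty\le2\text{ and }\Pi^jz=0.\tag{15}$$

*Step 4: Vectors determined by the announcements.* Fix $j$, and let $y=\Pi^jy$ with $\|y\|_\infty\le1$. Put
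$$a_u=\Pi_u^0y,\qquad h_u^t=(\Pi^t-\Pi_u^t)y,\qquad h_u=\sum_{t=0}^jh_u^t.$$
For each $u$, the vectors $a_u,h_u^0,\dots,h_u^j$ are projections of $y$ onto mutually orthogonal subspaces.

We need a sampling estimate. Consider a partition with boundedly many parts and a uniform permutation $\sigma$ within parts. Let $h,h'$ have bounded entries, with $h$ summing to zero on each part. Let $M$ be symmetric with bounded absolute row sums. Then
$$\sum_ih_{\sigma i}h'_i=o(n),\qquad\sum_{i\ne i'}M_{ii'}h_{\sigma i}h'_{\sigma i'}=o(n).\tag{16}$$
Indeed, if the part of $i$ has at least $\sqrt n$ elements, then $h_{\sigma i}$ has conditional mean $O(n^{-1/2})$ given any three other values of $\sigma$. In the second moments, the terms with a repeated index or a smaller part have total weight $O(n^{3/2})$. So both second moments are $O(n^{3/2})$.

Each $h_u^t$ is a combination, with bounded coefficients, of the boundedly many vectors $(I-\Pi_u^t)1_S$ for $S\in\mathcal C^t$. For $t'\le t$, condition on the rounds through $t$, and apply $(*)$ and (16) to these vectors with $M=A_u^{-1}$. The off-diagonal contribution to $\langle h_u^t,A_u^{-1}h_u^{t'}\rangle$ is then $o(n)$, uniformly in $y$. Since $(A_u^{-1})_{ii}\le1$,
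$$\langle h_u,A_u^{-1}h_u\rangle\le|h_u|^2+o(n).$$
Only $o(n)$ edges of $G_u$ leave a view-$u$ cell, so $|A_u^{-1}a_u-a_u/\theta|=o(\sqrt n)$. Taking $b=h_u+\theta a_u$ gives
$$\langle y,A_uy\rangle\ge2\langle y,b\rangle-\langle b,A_u^{-1}b\rangle\ge|h_u|^2+\theta|a_u|^2-o(n).\tag{17}$$

For $t\ge1$, put $e=(\Pi^t-\Pi^{t-1})y$ and $e_u=(\Pi_u^t-\Pi^{t-1})y$. Given the earlier rounds, the round-$t$ announcements of different views are independent and invariant within the parts of $\mathcal C^{t-1}$. Applying the first estimate in (16) to their centered indicators gives $\langle e_u,e_v\rangle=o(n)$ for $u\ne v$, uniformly in $y$.

Expanding $|e-\sum_ue_u|^2\ge0$ shows that $\sum_u|e_u|^2\le|e|^2+o(n)$. Therefore
$$\sum_u|h_u^t|^2=\sum_u\big(|e|^2-|e_u|^2\big)\ge(l-1)|e|^2-o(n).$$
For $t=0$ we have $|h_u^0|^2=|\Pi^0y|^2-|a_u|^2$. Summing over $t$ and using (17),
$$\langle y,Hy\rangle\ge|\Pi^0y|^2-(1-\theta)\sum_u|\Pi_u^0y|^2-o(n).\tag{18}$$

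*Step 5: General bounded vectors.* The increments $(\Pi^{j+1}-\Pi^j)x$ are orthogonal. So one of them, with $j_0\le j\le j_0+\lceil\varepsilon^{-2}\rceil$, has norm at most $\varepsilon\sqrt n$. Put $y=\Pi^jx$ and $z=x-\Pi^{j+1}x$.

The announced neighbor counts make $Hy$ constant on the parts of $\mathcal C^{j+1}$. Thus $\langle z,Hy\rangle=0$, and
$$\langle x,Hx\rangle\ge\langle y,Hy\rangle+\langle z,Hz\rangle-C\varepsilon n.$$
The bounds (15) and (18) hold simultaneously for these finitely many $j$. Since $\Pi^0y=\Pi^0x$ and $\Pi_u^0y=\Pi_u^0x$, rescaling $\varepsilon$ finishes the proof. ∎

### 4.4 Proof of Theorem 2

Define
$$\mathcal Q(x)=\langle x,(L-\lambda(r))x\rangle-\frac\omega r\sum_{j\le N}(r-\rho_j)\langle x,v_j\rangle^2,$$
and note that $\omega/r=q^2-1/r$. We first show that for every $\varepsilon>0$, w.h.p.
$$\mathcal Q(x)\ge-\varepsilon n\quad\text{for all }\|x\|_\infty\le1.\tag{19}$$

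Take fine cells and apply Lemma 6 to the coupled sample from $P'$. Returning to the original sample changes $\langle x,Hx\rangle$ by at most $C\zeta n$.

Regard $\Pi^0x$ as a function $m\in L^2(P)$ that is constant on product cells. By the law of large numbers and Jensen's inequality, uniformly in $x$,
$$|\Pi^0x|^2/n=\|m\|^2+o(1),\qquad|\Pi_u^0x|^2/n\le\langle m,E_um\rangle+o(1).$$
Likewise, $n^{-1/2}\langle x,v_j\rangle$ differs from $\langle m,\varphi_j\rangle$ by at most $o(1)$ plus the $L^2$ distance from $\varphi_j$ to its cell average. That distance is small for fine cells.

Since $1-\theta=1/(1+(l-1)r)$ and $\rho_{N+1}\le r$, the spectral description of $\sum_uE_u$ gives
$$\|m\|^2-(1-\theta)\sum_u\langle m,E_um\rangle\ge\frac\theta r\sum_{j\le N}(r-\rho_j)\langle m,\varphi_j\rangle^2.$$
Multiplying by $\omega/\theta$ proves (19).

Now let $x$ be any unit vector, and fix a large $M$. For some $1\le t\le\lceil\varepsilon^{-2}\rceil$, the entries with $M^t<\sqrt n|x_i|\le M^{t+1}$ form a vector of norm at most $\varepsilon$. Let $x'$ and $x''$ consist of the smaller and the larger entries. Then $x''$ has at most $n/M^2$ nonzero entries, and
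$$|\langle x',Lx''\rangle|\le C\|x'\|_\infty\|x''\|_1\le C/M.$$

Since $\varphi_j\in L^2(P)$, for large $M$ the restriction of $v_j$ to any $n/M^2$ coordinates has norm at most $\varepsilon$, w.h.p. Therefore
$$\mathcal Q(x)\ge\mathcal Q(x')+\langle x'',(L-\lambda(r))x''\rangle-C\varepsilon.$$
Apply (19) to $\sqrt nM^{-t}x'$, with a suitably smaller error, and apply Lemma 4 to $x''$. This gives $\mathcal Q(x)\ge-C\varepsilon$ for all unit $x$, with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 5 Consequences for Clustering

**Mixture Model:** The usual multi-view assumption [11] is that the views are independent given the class. In that case we need no condition on the dimensions or on the shapes of the classes.

**Corollary 1.** *Suppose there are $p$ latent classes, the views are conditionally independent given the class and have densities, and $k(l-1)\ge2$. Let $R_u$ be the Bayes error for predicting the class from view $u$, and let $Z\in\{0,1\}^{n\times p}$ be the class indicator matrix. Then $\lambda_{p+1}\to\lambda_*$, and any minimizer $V$ of (1) satisfies*
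$$\limsup_n\frac1n\,\mathbb E\|Z-VV^TZ\|_F^2\le\frac{4kl}{(\sqrt{k(l-1)}-1)^2}\cdot\frac1l\sum_uR_u.$$

*Proof.* If $\pi$ is the smallest class probability, then $f\le\pi^{1-l}$, so (A) holds. Write $\bar\psi_u$ for the conditional mean of $\psi_u$ given the class. Then
$$(l-1)\langle\psi,\mathcal T\psi\rangle=\Big\|\sum_u\bar\psi_u\Big\|^2-\sum_u\|\bar\psi_u\|^2.$$
The first form has rank at most $p$, so $\rho_{p+1}=0$. Theorem 2 with $r=1/q$ and Lemma 2 give $\lambda_{p+1}\to\lambda_*$.

Next, $\lambda_{p+1}\|Z-VV^TZ\|_F^2\le\operatorname{tr}(Z^TLZ)$, and the right side is twice the number of edges between classes. Let $\eta_u$ be the vector of class posteriors given view $u$. Its values at an example and at each of its $k$ nearest neighbors differ by $o(1)$ in $L^1$ [13, Lemma 5.4]. So each such pair has different classes with limiting probability $\mathbb E[1-|\eta_u|^2]\le2R_u$. Sum over the $kn$ pairs in each view, and use $\|Z-VV^TZ\|_F^2\le n$ on the exceptional event. ∎

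The prefactor is bounded by an absolute constant and tends to $4l/(l-1)$ as $k$ grows.

**Regularized Objective:** Under the hypotheses of Theorem 1, suppose $\rho_p>\max(\rho_c,\rho_{p+1})$. Then the eigengap converges to $\Lambda(\rho_{p+1})-\Lambda(\rho_p)>0$. Let $V_g$ minimize (1) with an added regularizer $g\ge0$, such as the group prior of [12]. Expanding in the eigenbasis of $L$ gives
$$(\lambda_{p+1}-\lambda_p)\|V_g-VV^TV_g\|_F^2\le\operatorname{tr}(V_g^TLV_g)-\operatorname{tr}(V^TLV)\le g(V).$$
So the squared displacement caused by the prior is w.h.p. at most a constant times $g(V)$, however large the dataset is.

## 6 Conclusion

We have determined the limits of the low eigenvalues of summed nearest neighbor Laplacians with a fixed number of neighbors, for two views or views of equal dimension under (A). The data distribution enters only through its nonlinear canonical correlations. Each correlation above $\rho_c$ contributes one eigenvalue below $\lambda_*$, and nothing else does. This explains how an objective with no agreement term can behave like one that has such a term. The results are asymptotic and give no rate. They do not cover weighted or normalized Laplacians, or unbounded density ratios such as that of correlated jointly Gaussian views.
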